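# One Convolution Channel Can Cost Linearly Many Continuous Sums: A Width Separation for Message Passing Aggregators

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum aggregation can separate all neighborhoods of a given size, yet other aggregators often perform better. Sequential Signal Mixing Aggregation (SSMA) replaces the sum by a convolution, on the premise that sums mix neighbors poorly. We prove a form of this premise that assumes only continuous messages.

The product of $n$ unit complex numbers is one Fourier channel of a convolution and occupies two real coordinates. A single sum aggregator computes it exactly with $2n$ coordinates. With $2n-1$, its worst-case error is at least that of the constant zero. The gap survives depth, max pooling and explicit neighbor mixing. A network that repeatedly sums continuous functions of $k$ neighbors at a time, using $W$ summed coordinates in total, has the same trivial error whenever $(k+3)2^k(W+1)\le n$. For fixed $k$ this is optimal up to a constant factor. We also prove polynomial lower bounds on $kW$ for growing $k$, either for one round or for bounded messages and noise-tolerant networks. Finally, we determine which normalized affine convolution channels are hard for sums on a compact convex feature domain.

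## 1 Introduction

A message passing graph neural network (MPGNN) compresses each neighborhood into a vector. The standard theory favors doing so by summation [2, 3]. For $n$ neighbors with features in a compact subset of $\mathbb R^d$, a sum of $(2nd+1)$-dimensional messages can be injective. A suitable readout then computes any continuous invariant function [4].

Keren Taraday, David and Baskin [1] argue that injectivity misses something: an aggregator should also *mix* the features of different neighbors. Their module, SSMA, convolves affine encodings of the neighbors, which multiplies them in the Fourier domain. They support the design with experiments and with a bound on the mixed second derivatives of sum aggregators.

That bound depends on the weights, and it does not exclude simulation by a narrow sum. Since products are exponentials of sums of logarithms, one might expect such a simulation to be easy.

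> *Can a fixed-size convolution compute something that no narrow network of sums can approximate, however deep it is and however large its weights are?*

We show that it can. The complex logarithm has no continuous branch around zero. A network can work around this by placing branch cuts in different places, but it needs a number of summed coordinates proportional to $n$. Choosing the cuts adaptively over many layers does not remove this cost. Neither does summing over pairs, triples or tuples of any fixed size. By [4], linear growth in $n$ is the largest possible width separation for fixed $d$.

**Contributions.** Throughout, messages are continuous and error means worst-case error unless stated otherwise.

1. We find the exact width, $2n$, at which a single sum aggregator can approximate the product of $n$ unit complex numbers (Theorem 4.1).
2. Our main result is a tight $\Omega(n)$ bound for networks of any depth that mix a fixed number of neighbors at a time (Theorem 4.2 and Proposition 4.5). On star graphs it covers MPGNNs that combine sums, means, extrema, standard deviations and neighborhood attention.
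3. We allow the mixing order $k$ to grow. Networks with bounded messages that tolerate inverse-polynomial noise need $k(W+1)\ge n^{1-o(1)}$. A single exact aggregation needs $kW=\Omega(n^{1/4})$ (Theorems 4.2 and 4.4).
4. We prove a dichotomy for normalized SSMA channels on compact convex domains: sums need either at most two coordinates or linearly many (Theorem 4.6).

## 2 Preliminaries and related work

Features lie in a compact set $\Omega\subset\mathbb R^d$. We identify a multiset $X=\{\!\{x_1,\dots,x_n\}\!\}$ with the measure $\sum_i\delta_{x_i}$. Let $\mathbb T\subset\mathbb C=\mathbb R^2$ be the unit circle, and define

$$\Pi(X)=\prod_{i=1}^n x_i,\qquad X\in\mathbb T^n.$$

Call $X,Y\in\mathbb T^n$ an *opposite pair* if $\Pi(X)=-\Pi(Y)$. A model with the same output on an opposite pair has error at least $1$ on one of the two. The constant zero has error exactly $1$.

The closest earlier work is by Wagstaff et al. [6]. They give a topological proof that a certain piecewise affine function of $n$ scalars cannot be approximated by one sum of width below $n$. Syed, Nambiar and Siegel [7] prove lower bounds on the latent dimension needed for universality with vector features, including for $k$-ary Janossy pooling [9]. Corso et al. [5] show that $n$ continuous aggregators are needed to separate scalar multisets.

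Our target is itself an associative, commutative aggregator of constant size. The maximum is another such aggregator, and it also needs width $n$ for exact representation [6]. However, log-sum-exp approximates it at width one. To our knowledge, no linear approximation lower bound was known for a constant-size convolution.

Zweig and Bruna [8] separate pairwise pooling from sums exponentially, assuming complex-analytic activations. Rosenbluth, Tönshoff and Grohe [10] separate aggregators when one network must serve all graph sizes. Our networks may depend on $n$. Product pooling also appears in [11]. Communication arguments give lower bounds for deep architectures [12, 13], but splitting the neighbors between two parties cannot prove ours: the parties compute $\Pi$ by sending one complex number.

Our proofs build on necklace splitting [14, 15, 16]. The idea of using equivariant topology to remove the non-invariant part of a polynomial appears in Dol'nikov and Karasev [18].

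## 3 On the order of neighbor mixing

Large mixed derivatives of a target do not make it expensive for sums. The SumOfGram target of [1] equals $\|\sum_i x_i\|^2$ and needs only width $d$. On an interval, $\exp(\mathrm i\sum_i x_i)$ has all mixed derivatives of modulus one and needs width one. We therefore use mixing to describe what a model may do before its readout.

**Definition 3.1.** An aggregator $F:\Omega^n\to\mathbb R^w$ has *order at most $k$* if, for some continuous $\phi$,

$$F(X)=n^{-k}\sum_{i_1,\dots,i_k=1}^n\phi(x_{i_1},\dots,x_{i_k}).$$

Sums have order one. The definition matches the higher-order mixing discussed in [1].

**Proposition 3.2.** Let $\Omega$ be a convex body and let $F$ be permutation invariant and $C^{k+1}$. If every derivative of $F$ taken once in each of $k+1$ distinct neighbors vanishes, then $F$ has order at most $k$.

The proof is in Appendix A.2. We next allow many rounds of aggregation, each depending on all earlier results.

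**Definition 3.3.** An *order-$k$ network*, $k\ge1$, starts from an empty history $h_0$. For $t=1,\dots,T$ it computes

$$
\begin{aligned}
s_t&=n^{-k}\sum_{i_1,\dots,i_k}\phi_t(x_{i_1},\dots,x_{i_k};h_{t-1})\in\mathbb R^{w_t},\\
r_t&=\max_i\chi_t(x_i;h_{t-1}),\qquad h_t=(h_{t-1},s_t,r_t),
\end{aligned}
$$

and it outputs $\rho(h_T)$. The maps $\phi_t,\chi_t$ are continuous, the maximum is coordinatewise, and $\rho$ is arbitrary. The *total width* is $W=\sum_t w_t$. Max channels are not counted.

A *$\delta$-run on $X$* is a history that satisfies the same recursion, except that each coordinate of each $s_t$ may differ from its right-hand side by at most $\delta$.

This model contains the usual MPGNNs on a star whose center has a fixed feature and whose leaves carry $x_1,\dots,x_n$, without identifiers. Suppose messages and updates are continuous, and each aggregator is a continuous function of sums and maxima. A leaf's only neighbor is the center. By induction, the center's state is a continuous function of the history, and a leaf's state is a continuous function of its feature and the history. Functions defined only on attainable histories extend by Tietze's theorem.

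For $w$-dimensional messages, a sum or mean costs $w$ coordinates, a standard deviation costs $2w$, and a softmax attention head costs $w+1$. Minima and maxima are free. Each global pooling step or virtual-node update is one more round. Hidden states may have any dimension.

## 4 Separating convolution from sums

### 4.1 Warm-up: a single sum and a split necklace

Let $\phi:\mathbb T\to\mathbb R^W$ be continuous, with $W\le 2n-1$. We follow the Borsuk–Ulam proof of necklace bisection [14, 15].

For $p$ in the sphere $S^{W+1}\subset\mathbb R^{W+2}$, set $z_j=\exp\big(2\pi\mathrm i(p_1^2+\dots+p_j^2)\big)$, so that $z_0=z_{W+2}=1$. The map

$$p\longmapsto\sum_{j=1}^{W+2}\operatorname{sign}(p_j)\,\big(\phi(z_j)-\phi(z_{j-1}),\;p_j^2\big)\in\mathbb R^{W+1}$$

is continuous and odd, so it has a zero. Without the signs, the sum equals $(0,1)$. At a zero, each sign class therefore sums to $(0,\tfrac12)$.

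There are at most $2n+1$ arcs, so one class contains at most $n$. Let $X$ consist of their starting points and $Y$ of their endpoints, both padded with copies of $1$. Then $\sum_X\phi=\sum_Y\phi$. The arcs make up half a turn, so $\Pi(Y)=-\Pi(X)$.

Conversely, the complex power sums $\sum_i x_i^j$ for $1\le j\le n$ determine $\Pi$ through Newton's identities. We have proved the following.

**Theorem 4.1.** If $W\le2n-1$, every model $\rho(\sum_i\phi(x_i))$ with continuous $\phi:\mathbb T\to\mathbb R^W$ has error at least $1$ for $\Pi$. If $W=2n$, some such model computes $\Pi$ exactly.

The same $2n$ power-sum coordinates determine any multiset of $n$ points in the plane. Thus, for a single sum, one convolution channel is as expensive as the hardest continuous invariant function of planar features.

### 4.2 Extension to deep networks and higher orders

The warm-up cancels neighbors shared by the two multisets. This fails when messages involve several neighbors or depend on earlier rounds. Our main theorem handles both difficulties.

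**Theorem 4.2 (Main theorem).** Consider an order-$k$ network on $\mathbb T^n$ of total width $W$ and any depth.

**(a)** If $n\ge(k+3)2^k(W+1)$, some opposite pair produces identical histories. The network therefore has error at least $1$ for $\Pi$.

**(b)** Suppose every coordinate of every $\phi_t$ takes values in $[-1,1]$. If $\ell\ge2$ is an integer and $n\ge2k\,4^\ell(W+1)$, some opposite pair has a common $2^{-\ell^2}$-run.

The proof, in Appendix A.3, constructs multisets indexed by the vertices of a cube $\{\pm1\}^\ell$. For a fixed history, each aggregated value is a polynomial of degree at most $k$ on this cube. An equivariant Borsuk–Ulam theorem places the neighbors so that every Fourier coefficient vanishes except the constant and the parity coefficient. It also makes $\Pi$ a unit multiple of parity. If $\ell>k$, the degree bound removes the parity coefficient from the aggregated values too. For bounded messages, that coefficient can be made small even when $\ell\le k$.

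Taking $k=1$ gives the consequence for standard architectures.

**Corollary 4.3.** Consider an MPGNN with continuous messages and updates and no node identifiers. Suppose it has $T$ aggregation steps with $w$-dimensional messages. Each step uses a bounded number of sum, mean, max, min, standard deviation or softmax attention aggregators. If it approximates $\Pi$ on the $n$-leaf star with error below $1$, then $Tw=\Omega(n)$.

Part (b) is useful for large $k$. Fix $C>0$, and suppose a network with bounded messages has error below $1$ on every $n^{-C}$-run. Taking $\ell=\max\{2,\lceil\sqrt{C\log_2n}\rceil\}$ gives

$$k(W+1)\ge n\,2^{-O(\sqrt{\log n})}.$$

For one round, a different argument needs no tolerance to noise.

**Theorem 4.4.** Let $F:\mathbb T^n\to\mathbb R^W$ have order at most $k$, with $k,W\ge1$. If $n\ge200(kW)^4$, then $F$ takes the same value on some opposite pair.

In the other direction, mixing $k$ neighbors saves a factor of order $k$ in exact arithmetic.

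**Proposition 4.5.** For every $k\ge1$, the function $\Pi$ on $\mathbb T^n$ is a continuous function of one aggregator of order at most $k$ and width $4\lfloor n/(k+1)\rfloor+4$.

The proofs are in Appendices A.4 and A.5. Together with Theorem 4.2(a), the proposition shows that the required total width is $\Theta(n)$ for each fixed $k$.

### 4.3 Which SSMA channels are hard?

A Fourier channel of SSMA multiplies the values of a real-affine map $u:\mathbb R^d\to\mathbb C$. The normalization in [1] replaces the product of magnitudes by their geometric mean. The channel then outputs

$$N_u(X)=\prod_{i=1}^n\frac{u(x_i)}{|u(x_i)|^{1-1/n}},$$

where a factor is zero if $u(x_i)=0$. Let $r(u)$ be the radius of the largest disc centered at zero inside $u(\Omega)$, with $r(u)=0$ if there is none.

**Theorem 4.6.** Let $\Omega$ be compact and convex.

1. If $r(u)=0$, a single sum of width two approximates $N_u$ to any accuracy.
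2. If $r(u)>0$, every order-$k$ network with $(k+3)2^k(W+1)\le n$ has error at least $r(u)$ for $N_u$. A single sum of width $2n$ computes $N_u$ exactly.

The proof is in Appendix A.6. So the advantage appears exactly when a channel's messages can wind around zero.

This is the common case for the encoder of [1]. Its channels are $u(x)=\omega-\sum_{j=1}^d x_je^{\mathrm i(j-1)\beta}$, with $|\omega|=1$ and equally spaced frequencies $\beta$. On $\Omega=[-1,1]^d$, the support function of $u(\Omega)-\omega$ in direction $e^{\mathrm i\alpha}$ is

$$\sum_{j=0}^{d-1}|\cos(j\beta-\alpha)|\ \ge\ \sum_{j=0}^{d-1}\cos^2(j\beta-\alpha)\ \ge\ \frac d2-\frac1{2|\sin\beta|}.$$

For $d\ge5$, every channel with $|\sin\beta|\ge\frac12$ therefore has $r(u)\ge d/2-2$, while $|N_u|\le d+1$. Asymptotically, two thirds of the channels satisfy this condition.

### 4.4 Practical considerations

**Random inputs.** The bounds above concern worst-case inputs. A narrow sum can be accurate on most inputs by using a very steep approximate branch cut. Some steepness is unavoidable, whatever the width.

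**Proposition 4.7.** Let $F:\mathbb T^n\to\mathbb R^W$ have order at most $k$ and be $L_1$-Lipschitz in each angle. Let $\rho:\mathbb R^W\to\mathbb C$ be $L_2$-Lipschitz. All norms are Euclidean. For independent uniform inputs,

$$\big(\mathbb E\,|\rho(F(X))-\Pi(X)|^2\big)^{1/2}\ge1-L_1L_2\sqrt{k/n}.$$

The proof is in Appendix A.7. The convolution channel itself has $L_1=L_2=1$.

**Neighbor selection.** For dense graphs, [1] proposes compressing the neighborhood into $\kappa$ attention slots before convolving. These slots are functions of $\kappa(d+1)$ sums, so that variant is subject to Theorem 4.2. Reducing the number of Fourier channels while multiplying over all neighbors keeps the advantage proved here.

## 5 Conclusion and discussion

One convolution channel can do the work of linearly many continuous sums. Depth and mixing of any fixed order change this cost by at most a constant factor. The cause is global: $\Pi$ is locally a function of one sum, so no condition on its derivatives at a point can detect the width separation.

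Continuity of the messages is essential, since summing a discontinuous argument function computes $\Pi$. Our model also excludes node identifiers. It excludes layers in which each neighbor aggregates over the others and then applies its own nonlinearity, as in softmax self-attention.

Two questions remain open. First, we have not determined the dependence on growing $k$ in exact arithmetic, where our lower bounds fall short of the $O(n/k)$ upper bound. Second, we do not know whether $m$ independent channels require $\Omega(mn)$ sums.

## A Proofs

### A.1 Classical tools

For a finite group $\Gamma$, the join $\Gamma^{*q}$ consists of tuples $(\lambda_1\gamma^1,\dots,\lambda_q\gamma^q)$ with $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $\gamma^j\in\Gamma$. The label $\gamma^j$ is ignored when $\lambda_j=0$. The group acts by multiplying all labels.

**Lemma A.1 (Özaydin; Volovikov [17]).** Let $\Gamma\cong\mathbb Z_2^r$ act linearly on $\mathbb R^N$ with no nonzero fixed vector. Every continuous equivariant map $\Gamma^{*(N+1)}\to\mathbb R^N$ has a zero.

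**Lemma A.2 (Markov; Bernstein; see [19]).** Let $f$ be a real polynomial of degree at most $D$.

1. If $|f|\le1$ on $[0,1]$, then $|f'|\le2D^2$ there.
2. If $|f|\le1$ on $[-1,1]$, then $|f(y)|\le\big(|y|+\sqrt{1+|y|^2}\big)^D\le e^{D|y|}$ for all $y\in\mathbb C$.

### A.2 Proof of Proposition 3.2

Fix $o\in\Omega$. For $B\subset[n]$, let $X^B$ keep the entries indexed by $B$ and replace the others by $o$. Then

$$F=\sum_{A\subset[n]}F_A,\qquad F_A(X)=\sum_{B\subset A}(-1)^{|A\setminus B|}F(X^B).$$

If $|A|>k$, then $F_A$ is a signed sum of mixed differences in $k+1$ distinct neighbors. Each difference is an integral of a vanishing derivative, so $F_A=0$.

By symmetry, the terms with $|A|=j\le k$ combine into a sum of one continuous function over $j$-tuples of distinct indices. Inclusion–exclusion over coincidences of indices turns this into unrestricted sums over at most $j$ indices. Adding unused indices and rescaling gives the form in Definition 3.1. ∎

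### A.3 Proof of Theorem 4.2

Fix integers $\ell\ge2$ and $m>\ell/2$ such that

$$n\ge m\,2^\ell(W+1).\tag{1}$$

We choose them in the last two steps. For $\epsilon\in\{\pm1\}^\ell$ and $A\subset[\ell]$, write $\epsilon_A=\prod_{a\in A}\epsilon_a$. Put

$$\Gamma=\{\gamma\in\{\pm1\}^\ell:\gamma_{[\ell]}=1\},\qquad N=(2^\ell-2)W+\ell,\qquad q=N+1.$$

Then $q\le2^\ell(W+1)$, so $mq\le n$. If $\emptyset\ne A\subsetneq[\ell]$, the character $\gamma\mapsto\gamma_A$ of $\Gamma$ is nontrivial: flip one coordinate inside $A$ and one outside.

**Step 1: a cube of multisets.** For $p=(\lambda_1\gamma^1,\dots,\lambda_q\gamma^q)\in\Gamma^{*q}$, let $\theta_j=\lambda_1+\dots+\lambda_j$ and $z_j=e^{2\pi\mathrm i\theta_j}$. Thus $z_0=z_q=1$. For each $\epsilon\in\{\pm1\}^\ell$, define

$$
\begin{aligned}
\mu&=m\sum_{j=1}^q\delta_{z_j}+(n-mq)\,\delta_1,\\
\nu_\epsilon&=\frac14\sum_{j=1}^q\langle\epsilon,\gamma^j\rangle\,(\delta_{z_j}-\delta_{z_{j-1}}),\qquad X_\epsilon=\mu+\nu_\epsilon.
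\end{aligned}
$$

A label with $\lambda_j=0$ contributes nothing, so these measures are well defined on the join. The measure $\nu_\epsilon$ is linear in $\epsilon$ and has total mass zero. Moreover,

$$X_\epsilon(gp)=X_{g\epsilon}(p)\qquad(g\in\Gamma).\tag{2}$$

Let $\eta_j$ be the Hamming distance between $\epsilon$ and $\gamma^j$, and set $\eta_{q+1}=\eta_1$. Since $\langle\epsilon,\gamma^j\rangle=\ell-2\eta_j$,

$$\nu_\epsilon=\sum_{j=1}^q\frac{\eta_{j+1}-\eta_j}{2}\,\delta_{z_j}.\tag{3}$$

Every label lies in $\Gamma$, so $(-1)^{\eta_j}=\epsilon_{[\ell]}$ for all $j$. The coefficients in (3) are therefore integers, of absolute value at most $\ell/2<m$. Hence each $X_\epsilon$ is a multiset of size $n$. Its support is $\{z_1,\dots,z_q\}$, regardless of $\epsilon$.

**Step 2: the product is parity.** Summation by parts gives

$$\sum_{j=1}^q(\eta_{j+1}-\eta_j)\theta_j=\eta_1-\sum_{j=1}^q\lambda_j\eta_j.$$

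Let $b(p)=\sum_j\lambda_j\gamma^j\in\mathbb R^\ell$. If $b(p)=0$, then $\sum_j\lambda_j\eta_j=\ell/2$. In that case (3) gives

$$\Pi(X_\epsilon)=\Pi(\mu)\,e^{\pi\mathrm i(\eta_1-\ell/2)}=\Pi(\mu)\,e^{-\pi\mathrm i\ell/2}\,\epsilon_{[\ell]}.\tag{4}$$

**Step 3: one history for the whole cube.** Starting from the empty history, define recursively

$$
\begin{aligned}
S_t(p,\epsilon)&=n^{-k}\int\phi_t\big(\,\cdot\,;\bar h_{t-1}(p)\big)\,dX_\epsilon^{\otimes k},\\
\bar s_t(p)&=\mathbb E_\epsilon\,S_t(p,\epsilon),\\
\bar r_t(p)&=\max_{1\le j\le q}\chi_t\big(z_j;\bar h_{t-1}(p)\big),
\end{aligned}
$$

and $\bar h_t=(\bar h_{t-1},\bar s_t,\bar r_t)$. The expectation is uniform on the cube.

These functions are continuous on each closed simplex of the join, and hence on the join. By (2) and induction, $\bar h_t$ is $\Gamma$-invariant and $S_t(gp,\epsilon)=S_t(p,g\epsilon)$. The Fourier coefficients

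$$\widehat S_t(p,A)=\mathbb E_\epsilon\big[\epsilon_A\,S_t(p,\epsilon)\big]$$

therefore satisfy $\widehat S_t(gp,A)=g_A\widehat S_t(p,A)$. Likewise, $b_a(gp)=g_ab_a(p)$.

**Step 4: removing the Fourier coefficients.** Collect $b(p)$ and all $\widehat S_t(p,A)$ with $1\le t\le T$ and $\emptyset\ne A\subsetneq[\ell]$. This defines an equivariant map to $\mathbb R^N$. Each coordinate transforms by a nontrivial character, so Lemma A.1 gives a zero. Fix such a point $p$. Then (4) holds, and Fourier inversion gives

$$S_t(p,\epsilon)=\bar s_t+\epsilon_{[\ell]}\,\widehat S_t(p,[\ell]).$$

The max channels agree with $\bar r_t$, because all the multisets have the same support. Thus $\bar h_T$ is a $\delta$-run on every $X_\epsilon$, where

$$\delta=\max_t\big\|\widehat S_t(p,[\ell])\big\|_\infty.$$

By (4), any two adjacent vertices of the cube give an opposite pair. It remains to bound $\delta$.

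**Step 5: part (a).** Consider the vector-valued polynomial

$$Q_t(y)=\mathbb E_\epsilon\Big[\epsilon_{[\ell]}\;n^{-k}\int\phi_t(\,\cdot\,;\bar h_{t-1})\,d(\mu+y\nu_\epsilon)^{\otimes k}\Big].$$

It has degree at most $k$, and $Q_t(1)=\widehat S_t(p,[\ell])$. The coefficient of $y^j$ in the integral is a polynomial of degree at most $j$ in $\epsilon$. For $j<\ell$ it is orthogonal to $\epsilon_{[\ell]}$. Therefore $y^\ell$ divides $Q_t$.

Take $\ell=k+1$ and $m=\lfloor(k+1)/2\rfloor+1$. Since $m\le(k+3)/2$, the hypothesis of (a) implies (1). Since $\ell>k$, we have $Q_t=0$ and so $\delta=0$. This proves (a).

**Step 6: part (b).** Take $m=2k\,2^\ell$, so that (1) is the hypothesis of (b). For real $|y|\le2m/\ell$, equation (3) shows that $\mu+y\nu_\epsilon$ is nonnegative with mass $n$. Each coordinate $Q$ of $Q_t$ therefore satisfies $|Q|\le1$ on this interval.

Lemma A.2(2) gives $|Q(y)|\le e^{k\ell|y|/(2m)}$ on $\mathbb C$. Apply the maximum principle to $Q(y)/y^\ell$ on the disc of radius $2m/k\ge1$. It yields

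$$|Q(1)|\le e^\ell\Big(\frac{k}{2m}\Big)^\ell=\Big(\frac e4\Big)^\ell2^{-\ell^2}\le2^{-\ell^2}.$$

This proves (b). ∎

### A.4 Proof of Theorem 4.4

We reserve one neighbor to set the product. Several other groups of neighbors cancel its effect on $F$.

**Step 1: reduction to a polynomial.** By compactness of $\mathbb T^n$, the conclusion passes to uniform limits of $F$. We may therefore take $\phi$ to be a trigonometric polynomial. Then

$$F(X)=P\Big(\frac1n\sum_i v(x_i)\Big),\qquad v(z)=(z,z^2,\dots,z^M)\in\mathbb R^{2M},$$

where $P$ is a polynomial map of degree at most $k$, and we may assume $2M\ge W$. The set $K=\operatorname{conv}v(\mathbb T)$ has nonempty interior. After adding an arbitrarily small linear map to $P$, we may assume that its Jacobian $J(x)$ has rank $W$ somewhere on $K$.

**Step 2: a basis of maximal volume.** Maximize

$$\det\big(J(x)a_1,\dots,J(x)a_W\big)$$

over $x\in K$ and $a_1,\dots,a_W\in K-K$. The maximum $\Delta$ is positive. By multilinearity, it is attained at some $x^*$ with $a_b=v(y_b)-v(y_b')$, where $y_b,y_b'\in\mathbb T$. Fix these vectors and put

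$$g(x)=\Delta^{-1}\det\big(J(x)a_1,\dots,J(x)a_W\big).$$

This polynomial has degree at most $D=kW$. It satisfies $|g|\le1$ on $K$ and $g(x^*)=1$. If $x\in K$ and $g(x)\ge\frac12$, Cramer's rule gives, for every $e\in K-K$,

$$J(x)e=\sum_b\alpha_bJ(x)a_b\quad\text{with }|\alpha_b|\le2.\tag{5}$$

**Step 3: a fixed background.** Markov's inequality on segments gives $|\nabla g(x)\cdot(y-x)|\le2D^2$ for $x,y\in K$. Hence $|\nabla g(x)\cdot e|\le4D^2$ for $e\in K-K$. Applying this again to $\nabla g\cdot e$ gives $|\nabla^2g(x)[e,e]|\le16D^4$.

Set $B=2(W+1)$, $n_1=4BW+1$ and $n_0=n-n_1$. Then $n_1\le17D^2$ and $n_0\ge n/2$.

We use Maurey's sampling argument. Draw independent vectors $V_1,\dots,V_{n_0}\in v(\mathbb T)$ with mean $x^*$. In the average of $n_0$ copies of $x^*$, replace the copies by the $V_j$ one at a time. All intermediate averages lie in $K$. Each increment has mean zero and lies in $(K-K)/n_0$. By Taylor's theorem, each replacement lowers the expectation of $g$ by at most $8D^4/n_0^2$.

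Consequently, some multiset $Z$ of size $n_0$ has a $v$-average $\hat x$ with $g(\hat x)\ge1-16D^4/n$. On the convex set

$$U=\frac{n_0}{n}\hat x+\frac{n_1}{n}K\subset K,$$

we then have $g\ge1-16D^4/n-4D^2n_1/n\ge1-84D^4/n\ge\frac12$. So (5) holds throughout $U$.

**Step 4: movable neighbors.** Fix $\sigma\in\{\pm1\}$. For each $b$, choose a path $\gamma_b:[0,1]\to\mathbb T$ from $y_b'$ to $y_b$, and extend it to $\mathbb R$ by constants. For $\tau\in[B,3B]^W$, let $X(\tau)$ consist of:

- the background $Z$;
- the points $\gamma_b(\tau_b-j)$, for $1\le b\le W$ and $0\le j<4B$;
- one last point, chosen so that $\Pi(X(\tau))=\sigma$.

This multiset has size $n$ and depends continuously on $\tau$. Group $b$ has at least $B$ points at each end of its path, and at most one in transit.

Let $x(\tau)$ be the $v$-average of $X(\tau)$. Define an affine map, independent of $\sigma$, by

$$A(c)=\frac1n\Big(n_0\hat x+v(1)+\sum_b\big(4B\,v(y_b')+c_ba_b\big)\Big).$$

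Put $E=x(\tau)-A(\tau)$. Then $nE$ is a sum of $W+1$ elements of $K-K$, one from each group and one from the last point.

For $s\in[0,1]$ and $\|c-\tau\|_\infty\le B$, let

$$\xi(s,c)=A(c)+(1-s)E=(1-s)\Big(x(\tau)+\frac1n\sum_b(c_b-\tau_b)a_b\Big)+sA(c).$$

The vector in large parentheses lies in $U$, because it moves mass at most $B$ between the ends of each path. The vector $A(c)$ lies in $U$, because $c\in[0,4B]^W$. Hence $\xi(s,c)\in U$.

**Step 5: following a level set.** Consider the differential equation

$$\sum_b\dot c_b\,J(\xi)a_b=nJ(\xi)E,\qquad \xi=\xi(s,c(s)),\qquad c(0)=\tau.$$

It defines a smooth vector field wherever $g(\xi)\ne0$. While $\|c-\tau\|_\infty\le B$, (5) gives $\|\dot c\|_\infty\le2(W+1)=B$. The solution therefore stays in that box and exists on $[0,1]$. Its endpoint $c_\tau=c(1)$ depends continuously on $\tau$.

The equation makes $P(\xi(s,c(s)))$ constant in $s$. Comparing $s=0$ with $s=1$ gives

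$$F(X(\tau))=P(A(c_\tau)).$$

The map $\tau\mapsto2B\mathbf 1+\tau-c_\tau$ sends $[B,3B]^W$ continuously into itself. Brouwer's theorem gives a point $\tau$ with $c_\tau=2B\mathbf 1$. For each sign $\sigma$, we have thus found a multiset with product $\sigma$ on which $F$ equals $P(A(2B\mathbf 1))$. ∎

### A.5 Proof of Proposition 4.5

Let $L=\lfloor n/(k+1)\rfloor+1$. Choose disjoint proper closed arcs $I_1,\dots,I_L$ of positive length. Choose continuous functions $\beta_l:\mathbb T\to[0,1]$ with disjoint supports and $\beta_l=1$ on $I_l$. Also choose continuous $\vartheta_l:\mathbb T\to\mathbb R$ with $e^{\mathrm i\vartheta_l(z)}=z$ outside $I_l$. Then $g_l(z)=ze^{-\mathrm i\vartheta_l(z)}-1$ vanishes outside $I_l$.

Aggregate the quantities

$$c_l=\sum_i\beta_l(x_i),\qquad\Theta_l=\sum_i\vartheta_l(x_i),\qquad E_l=\sum_{A\subset[n],\,|A|\le k}\ \prod_{i\in A}g_l(x_i).$$

They occupy $4L$ real coordinates. By Newton's identities, $E_l$ is a polynomial of degree at most $k$ in sums over single neighbors, so it has order at most $k$.

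Put $\lambda_l=\max(0,k+1-c_l)$. Since $\sum_lc_l\le n<L(k+1)$, some $\lambda_l$ is positive. Whenever $\lambda_l>0$, at most $k$ neighbors lie in $I_l$. In that case $E_l=\prod_i(1+g_l(x_i))$, and so $e^{\mathrm i\Theta_l}E_l=\Pi(X)$. Therefore

$$\Pi(X)=\frac{\sum_l\lambda_l\,e^{\mathrm i\Theta_l}E_l}{\sum_l\lambda_l}.\qquad∎$$

For $k=1$, an MPGNN can process the arcs in batches and store only the running numerator and denominator. Corollary 4.3 is thus tight across the trade-off between depth and width, for $w\ge4$.

### A.6 Proof of Theorem 4.6

Suppose $r(u)=0$. Then zero is not an interior point of the convex set $u(\Omega)$, so some unit $\omega$ satisfies $\operatorname{Re}(\bar\omega u)\ge0$ on $\Omega$. For $\eta>0$, the map $u+\eta\omega$ has a continuous logarithm $a+\mathrm ib$. Hence

$$N_{u+\eta\omega}(X)=\exp\Big(\frac1n\sum_ia(x_i)+\mathrm i\sum_ib(x_i)\Big),$$

which is a function of two sums. It converges uniformly to $N_u$ as $\eta\to0$, because $y\mapsto y/|y|^{1-1/n}$ is continuous on $\mathbb C$.

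Now suppose $0<r<r(u)$. Some convex polygon inside $u(\Omega)$ contains the circle $r\mathbb T$. Triangulate the polygon, choose a preimage in $\Omega$ for each vertex, and interpolate affinely. By convexity, this gives a continuous map $\sigma:\mathbb T\to\Omega$ with $u(\sigma(z))=rz$.

Composing the inputs of a network with $\sigma$ preserves its order and width, and $N_u(\sigma X)=r\,\Pi(X)$. Theorem 4.2(a) gives error at least $r$. Let $r$ increase to $r(u)$.

For the upper bound, the first $n$ complex power sums of the values $u(x_i)$ determine their product, and $N_u$ is a continuous function of that product. ∎

### A.7 Proof of Proposition 4.7

Write $x_i=e^{\mathrm i\theta_i}$ and $\partial=\sum_i\partial/\partial\theta_i$. Each term of $F$ depends on at most $k$ angles. Thus $\widehat F(\xi)=0$ unless $\xi\in\mathbb Z^n$ has at most $k$ nonzero entries. Parseval's identity and Cauchy–Schwarz give

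$$\mathbb E\|\partial F\|^2=\sum_\xi\Big(\sum_i\xi_i\Big)^2\|\widehat F(\xi)\|^2\le k\sum_i\mathbb E\Big\|\frac{\partial F}{\partial\theta_i}\Big\|^2\le knL_1^2.$$

For $f=\rho\circ F$, we have $|\partial f|\le L_2\|\partial F\|$ almost everywhere. Integration by parts yields

$$n\,\big|\mathbb E[f\,\overline\Pi]\big|=\big|\mathbb E[(\partial f)\,\overline\Pi]\big|\le L_1L_2\sqrt{kn}.$$

Finally, $\|f-\Pi\|_2\ge\big|\mathbb E[(f-\Pi)\overline\Pi]\big|\ge1-L_1L_2\sqrt{k/n}$. ∎
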